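# Bounce Rate Optimization on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a page is added to a site, the operator must choose $k$ old pages to link to it. Shao and Xue model traffic as a Markov chain and ask for the choice that maximizes expected session length. They show that the problem is NP-hard and non-monotone, and leave it without an approximation guarantee.

We give a randomized quasi-polynomial-time approximation scheme when the old links form a planar graph, or more generally exclude a fixed minor. We assume that expected session lengths are polynomially bounded, that the optimum is at least inverse polynomial, and that the chance of returning to the new page through a new link is bounded away from one. Without the minor condition or the return condition, approximation is NP-hard. The scheme also applies, with no return condition, to optimal tagging and Markov chain assortment optimization on these graphs.

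The main ingredient is a structure theorem for directed Markov chains on minor-free graphs with polynomially bounded expected lifetime. After a small fraction of its rows and columns is discarded, the matrix of expected visits has a hierarchical partition whose cuts all have polylogarithmic approximate rank. No reversibility, bounded degree or lower bound on transition probabilities is needed.

## 1. Introduction

### 1.1. Application to sparse networks with long walks

A link to a new page can retain a user who was about to leave. It can also divert a user from a long session elsewhere. Its value therefore depends on the other links chosen, including distant ones. The same difficulty arises in choosing tags for an item, products for a shelf, or facilities on a road network.

Many such networks are topologically simple. Road networks are close to planar, and a hierarchical site is a tree with a few hub pages. Many NP-hard problems have approximation schemes on such graphs, usually obtained by cutting the graph into pieces that barely interact. Long walks defeat this approach, because one session may pass through all the pieces.

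We show that an approximation scheme exists nonetheless. Suppose the old site has no $K_h$ minor, $H$ bounds the expected session lengths and the reciprocal of the optimum, and the return probability is at most $\theta<1$. Then a $(1-\varepsilon)$-approximation can be found in randomized time

$$\exp\Big(\mathrm{poly}\big(h,\tfrac1\varepsilon,\tfrac1{1-\theta},\log(nH)\big)\Big).$$

The session length enters the exponent only through its logarithm.

### 1.2. Structure of the Markov chain

We look for pieces whose interaction has *low rank*, even if it is strong. Such pieces cannot be read off from the graph alone.

**Example.** On an $m\times m$ grid, let every page send its user one step to the right. The matrix of expected visits from the left third to the right third has $m$ singular values of size at least one, despite the wide gap between them. Between the top and bottom halves the matrix is zero. Turning the traffic by ninety degrees exchanges the roles of the two cuts.

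The example suggests that a chain cannot carry many separate lanes in two crossing directions. Two users who visit the same page have the same future distribution, so lanes that cross tend to merge. Lemma 4 makes this precise on every graph: the probability that two families of lanes each stay separate is exponentially small in their number of crossings. If every balanced cut had high rank, we could then assemble lanes into a large complete minor. This leads to the structure theorem, Theorem 6.

### 1.3. Brief Outline

Sec. 2 reviews earlier work. Sec. 3 defines the problem and states the main guarantee. Sec. 4 proves the hardness results and the structure theorem. Sec. 5 gives the algorithm, and Sec. 6 concludes.

## 2. Related Work

The problem comes from (Shao & Xue), who prove NP-hardness, give non-monotone examples, and test a greedy heuristic. We use their expansion of the objective over paths in Sec. 5.3. Their model builds on (Rosenfeld & Globerson, 2016), where the objective is the probability of reaching the new page and greedy achieves $1-1/e$. A similar objective appears in facility location on road networks (Berman et al., 1995). For cardinality-constrained assortment optimization under Markov chain choice, (Désir et al., 2020) prove APX-hardness and give a $(1/2-\varepsilon)$-approximation; see also (Udwani, 2021). We know of no earlier approximation scheme for these problems on planar chains with long walks.

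Discarding a small fraction of the candidates and running a dynamic program is the strategy of (Baker, 1994). A direct use of her layering needs strips wider than a typical session, which puts a power of $H$ in the exponent. Small treewidth speeds up the evaluation of Markov chains (Asadi et al., 2020), but planar graphs can have treewidth of order $\sqrt n$.

The closest analogue of our structure theorem is in numerical analysis. There, (Bebendorf & Hackbusch, 2003) show that Green's functions of uniformly elliptic operators have low approximate rank between geometrically separated regions. Our chains have neither ellipticity nor a given geometry.

The proof borrows several tools. Loop-erased walks and their determinants come from (Wilson, 1996) and (Fomin, 2001). Our search for a cut adapts the cut-matching game (Khandekar et al., 2009), with the entropy potential of (Khandekar et al., 2007) and the region growing of (Leighton & Rao, 1999). Deriving a topological obstruction from random routes that rarely meet follows (Biswal et al., 2010), (Matoušek, 2014) and (Lee, 2017). To our knowledge, the crossing inequality and the resulting decomposition are new.

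## 3. Problem Formulation

There are $n\ge2$ old pages and a new page $\sigma$. Old page $i$ has transition row $q_i$ if it links to $\sigma$, and $\bar q_i$ otherwise. The row of $\sigma$ is fixed. Rows sum to at most one, and the missing mass is the probability of leaving. As in (Shao & Xue):

1. $\bar q_{i\sigma}=0$ for $i\in[n]$.
2. $q_{ij}\le\bar q_{ij}$ for $i,j\in[n]$.
3. $\sum_j q_{ij}\ge\sum_j\bar q_{ij}$ for $i\in[n]$.

Our algorithm needs only the first two constraints. Our hard instances satisfy all three.

Let $\rho_S$ be the transition matrix when the pages of $S\subseteq[n]$ are linked, and let $G_S=(I-\rho_S)^{-1}$. For an initial distribution $\pi$, the expected session length is

$$f(S)=\pi G_S\mathbf 1-1.$$

A set is *feasible* if $|S|\le k$, and $\mathrm{OPT}$ is the best feasible value. A *click* is a transition from an old page to $\sigma$. The algorithm is given three parameters.

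- **Excluded minor $h$.** The *site graph* is the undirected graph on $[n]$ that joins $i\ne j$ when $\bar q_{ij}+\bar q_{ji}>0$. It has no $K_h$ minor. Planar graphs have $h=5$, and adding a hub raises $h$ by at most one. Neither $\pi$ nor the links into and out of $\sigma$ are restricted by this condition.
- **Scale $H$.** For every feasible $S$, the chain is transient and the row sums of $G_S$ are at most $H$. Also $\mathrm{OPT}\ge1/H$.
- **Return probability $\theta$.** Under some optimal set, a session started at $\sigma$ contains a click with probability at most $\theta$. If users leave directly from $\sigma$ with probability $s$, then $\theta=1-s$ is valid.

**Theorem 1.** *Suppose these three bounds hold with $\theta<1$, and let $\varepsilon\in(0,1)$. A randomized algorithm finds, with probability at least $2/3$, a feasible $S$ with $f(S)\ge(1-\varepsilon)\mathrm{OPT}$. Its running time is*

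$$\exp\Big(\mathrm{poly}\big(h,\tfrac1\varepsilon,\tfrac1{1-\theta},\log(nH)\big)\Big)$$

*times a polynomial in the input length. The same holds, with no dependence on $\theta$, when the objective is the probability $c(S)$ of reaching $\sigma$ and $\mathrm{OPT}$ is its optimum.*

The objective $c$ is that of optimal tagging. It also covers assortment optimization. Scale prices into $[0,1]$, let $q_{i\sigma}$ be the price of product $i$, and set $q_{ij}=0$ for $j\in[n]$. Then $c(S)$ is the expected revenue of assortment $S$.

## 4. Theoretical Results

### 4.1. NP-Hardness

We first show that the return condition and the minor condition are both needed.

**Theorem 2.**

*(a) For every constant $C$, approximating $\mathrm{OPT}$ within a factor $n^C$ is NP-hard on planar sites with $H=\mathrm{poly}(n)$, if $\theta$ is unrestricted.*

*(b) For some $\varepsilon>0$, a $(1-\varepsilon)$-approximation is NP-hard on general sites, even with $\theta=0$ and $H=3$.*

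*Proof.* (a) Deciding whether a planar graph of maximum degree three has a vertex cover of size $k_0$ is NP-complete (Garey & Johnson, 1977). Take such a graph with $n_0$ vertices and a proper coloring $\chi$ with values in $\{1,2,3,4\}$. Attach a pendant page $u^*$ to each vertex $u$. Put $n=2n_0$, $k=n_0+k_0$ and $\zeta=1/(200n^{C+1})$, where we may take $C$ to be a positive integer. Sessions start at $\sigma$ and move as follows.

- From $\sigma$, the user leaves with probability $\zeta^5$, moves to each $u$ with probability $\zeta^{\chi(u)}/n_0$, and otherwise stays.
- From an unlinked $u$, the user leaves with probability $\zeta^{5-\chi(u)}$ and moves to each neighbor of higher color with probability $1/8$. The remaining mass, at least $1/2$, goes to $u^*$.
- A linked $u$ keeps its transition to $u^*$ and sends all other mass to $\sigma$.
- From $u^*$, the user moves to $\sigma$ if $u^*$ is linked, and leaves otherwise.

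Let $e(S)$ be the probability that a user at $\sigma$ leaves before visiting $\sigma$ again. At most five old pages are visited in a row, so $1/e(S)\le f(S)+1\le6/e(S)$. Since $e(S)\ge\zeta^5$, we may take $H=11\zeta^{-5}$.

If a cover of size $k_0$ exists, link it and all pendant pages. A user can then leave only at $\sigma$ or at the first page after it. Thus $e(S)\le2\zeta^5$ and $f(S)\ge1/(4\zeta^5)$.

Otherwise, every feasible set misses a pendant page or both ends of an original edge. In either case $e(S)\ge\zeta^4/(8n_0)$, so $f(S)\le48n_0/\zeta^4$. The ratio of the two bounds exceeds $n^C$.

(b) We adapt the reduction of (Shao & Xue). On a cubic graph, start at a uniform vertex and put $\bar q_{ij}=1/12$ on edges. Linked pages lead surely to $\sigma$, where the session ends. The expected length from a linked page is $1$. From an unlinked page it is at most $1/2$, and hence at most $1/2-d/24$ if that page has $d$ unlinked neighbors. If $S$ leaves $u(S)$ edges uncovered, then

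$$f(S)\le\frac12+\frac{|S|}{2n}-\frac{u(S)}{12n},$$

with equality for covers.

Try every $k\ge n/2$. When $k$ is the minimum cover size, a $(1-\varepsilon)$-approximation has $u(S)\le12\varepsilon n\le24\varepsilon k$. It therefore extends to a cover of size at most $(1+24\varepsilon)k$. Vertex cover on cubic graphs is APX-hard (Alimonti & Kann, 2000). □

### 4.2. Disjoint Walks and Their Crossings

For the rest of Sec. 4, $P$ is any transient substochastic $n\times n$ matrix for which $G=(I-P)^{-1}$ has row sums at most $H$. Its graph is defined like the site graph.

Call a nonnegative matrix $\Delta$ *local* if its row sums are at most one and $\Delta_{ij}>0$ only when $j=i$ or $j$ is adjacent to $i$. We study

$$M=\Delta G$$

for a local $\Delta$. The choice $\Delta=I$ gives $G$ itself.

#### 4.2.1. From Determinants to Disjoint Paths

A *request* of order $r$ is a pair of tuples $a=(a_1,\dots,a_r)$ and $b=(b_1,\dots,b_r)$, each consisting of distinct pages.

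Run Wilson's algorithm as follows. Start with a forest whose only vertices are the roots $b_1,\dots,b_r$ and one extra root that represents leaving. For each $i$, run the chain from $a_i$ until it meets the current forest, erase its loops chronologically, and add the resulting path. The *branch* $\gamma_i$ is the path in the final forest from $a_i$ to its root.

The request *succeeds* if $\gamma_i$ ends at $b_i$ for every $i$. The branches are then vertex-disjoint. Let $p(a,b)$ be the probability of success. We use two published facts.

- **Order independence** (Wilson, 1996). The joint law of the branches does not depend on the order in which the $a_i$ are processed.
- **Fomin's identity** (Fomin, 2001). Let $K_{ij}$ be the probability that the chain from $a_i$ first meets $\{b_1,\dots,b_r\}$ at $b_j$, counting time zero. Then
$$\det K=\sum_{\tau}\operatorname{sgn}(\tau)\,p(a,b\circ\tau),$$
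where $\tau$ ranges over permutations. If some $a_i$ is itself a root, its row is a unit vector and the identity reduces to the one for the other rows.

Fix $\delta_0\in(0,1)$ and put $L=\lceil\log_2(nH/\delta_0)\rceil$. An $r\times r$ submatrix of $M$ is *heavy* if its determinant exceeds $\delta_0^r$ in absolute value.

**Lemma 3.** *Consider a heavy submatrix with rows $i_1,\dots,i_r$. There are an ordering $b$ of its columns and a request $(a,b)$ such that $\Delta_{i_ta_t}>0$ for all $t$ and $p(a,b)\ge2^{-rL}$.*

*Proof.* Expand the determinant multilinearly in its rows. The row sums of $\Delta$ are at most one, so some tuple $a$ with all $\Delta_{i_ta_t}>0$ has $|\det G[a,b]|>\delta_0^r$. In particular, its entries are distinct.

The strong Markov property gives $G[a,b]=K\,G[b,b]$, and the bound on row sums gives $|\det G[b,b]|\le H^r$. Hence $|\det K|>(\delta_0/H)^r$. Fomin's identity has $r!\le n^r$ terms, so one of its probabilities is at least $(\delta_0/(nH))^r\ge2^{-rL}$. □

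#### 4.2.2. The Crossing Inequality

The next lemma holds on every graph and involves no parameter of the chain.

**Lemma 4.** *Run two requests of order $r$ independently, with branches $\gamma_i$ and $\gamma'_j$. Let $\mathcal E$ be the event that both succeed. Let $X$ be the number of pairs $(i,j)$ for which $\gamma_i$ meets $\gamma'_j$. For every $x\ge0$,*

$$\Pr[\mathcal E\text{ and }X\ge x]\le2^{5r-x/32}.$$

*Proof.* We use some branches as walls, and show that the others must repeatedly risk hitting a wall of their own family.

*Walls and hazards.* For $J,J'\subseteq[r]$, let $W$ be the set of pages on the branches $\gamma_i$ with $i\in J$. Define $W'$ from $J'$ and the second request in the same way. For the original chain started at $v$, and counting time zero, put

$$g(v)=\Pr[\text{it reaches }W'\text{ strictly before }W],$$
$$g'(v)=\Pr[\text{it reaches }W\text{ strictly before }W'].$$

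A set that is never reached has hitting time $\infty$. The two events are disjoint, so every page has $g(v)\le1/2$ or $g'(v)\le1/2$.

For a sequence of pages $\omega$, let $\nu(\omega)$ be the largest $m$ for which there are positions

$$s_1\le t_1<s_2\le t_2<\dots<s_m\le t_m$$

with $g(\omega_{s_l})\le1/2$ and $\omega_{t_l}\in W'$ for all $l$. Define $\nu'$ likewise from $g'$ and $W$. Set

$$Y_{J,J'}=\sum_{i\notin J}\nu(\gamma_i)+\sum_{j\notin J'}\nu'(\gamma'_j).$$

*Large values of $Y$ are unlikely.* Fix $J,J'$. The variable $Y_{J,J'}$ and the event $\mathcal E$ depend only on the branches. By order independence, we may generate the walls first and condition on them. Each remaining step of Wilson's algorithm uses an initial segment of its own independent trajectory of the original chain.

For $i\notin J$, let $\omega^i$ be the part of that trajectory before it visits $W$ or leaves. The earliest possible choices of $s_l$ and $t_l$ are stopping times. From each $s_l$, the chance of reaching $W'$ strictly before $W$ is at most $1/2$. Therefore $\Pr[\nu(\omega^i)\ge m]\le2^{-m}$, and

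$$\mathbb E\,2^{\nu(\omega^i)/2}\le\sum_{m\ge0}2^{-m-1}2^{m/2}<2.$$

On $\mathcal E$, the segment used by Wilson's algorithm avoids $W$, and its loop erasure is $\gamma_i$. Thus $\gamma_i$ is a subsequence of $\omega^i$, and $\nu(\gamma_i)\le\nu(\omega^i)$. The same holds for the second request. Independence and Markov's inequality give

$$\Pr[\mathcal E\text{ and }Y_{J,J'}\ge y]\le2^{2r-y/2}.\tag{1}$$

*Many crossings make some $Y$ large.* Fix an outcome in $\mathcal E$. For each meeting pair $(i,j)$, choose a common page $v_{ij}$. The pages chosen on any one branch are distinct, because the branches of the other family are disjoint.

For at least $X-2r$ pairs, $v_{ij}$ is the last chosen page on neither of its branches. For such a pair, let $v_{ij^+}$ be the next chosen page along $\gamma_i$, and $v_{i^+j}$ the next along $\gamma'_j$. Call the pair *active* if

$$i\notin J,\qquad j\notin J',\qquad i^+\in J,\qquad j^+\in J'.$$

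For independent uniform subsets $J,J'$, this has probability $1/16$. Some choice therefore has at least $(X-2r)/16$ active pairs.

Consider an active pair. If $g(v_{ij})\le1/2$, the stretch of $\gamma_i$ from $v_{ij}$ to $v_{ij^+}\in W'$ contributes to $\nu(\gamma_i)$. Otherwise, the stretch of $\gamma'_j$ from $v_{ij}$ to $v_{i^+j}\in W$ contributes to $\nu'(\gamma'_j)$. Stretches on the same branch are disjoint, since each ends at the next chosen page and that page belongs to an inactive pair. Hence $Y_{J,J'}\ge(X-2r)/16$.

Finally, apply (1) with $y=(x-2r)/16$ and sum over the $4^r$ choices of $J,J'$. □

A *bundle* is a heavy submatrix together with a request as in Lemma 3, except that we require only $p(a,b)\ge2^{-2rL}$. It pairs row $i_t$ with column $b_t$. To *draw* a bundle, sample its branches conditioned on success. Its $t$-th *wire* is $\{i_t\}\cup\gamma_t$, a connected set of pages containing $i_t$ and $b_t$.

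For two independently drawn bundles, Lemma 4 gives $\Pr[X\ge x]\le2^{9rL-x/32}$. Summing over $x$ gives $\mathbb EX\le288rL+46$. The added pages $i_t$ create at most $3r$ more meeting pairs. Hence

$$\mathbb E[\text{number of meeting pairs of wires}]\le340\,rL.\tag{2}$$

Within one drawn bundle, at most $3r$ ordered pairs of wires meet, counting each wire with itself. So (2) holds in that case too.

### 4.3. Low-Rank Decompositions

Assume from now on that the graph of $P$ has no $K_h$ minor.

#### 4.3.1. Finding One Cut

For $\alpha\in(0,1)$, set

$$\lambda=\lceil2\ln(2n)/\alpha\rceil,\qquad T=16\lambda^3,\qquad r=10^4h^4T^2L.$$

We can find a bundle for every heavy submatrix in randomized time $2^{O(rL)}$. Simulate each of the at most $n^{2r}$ requests $O(rL\,2^{rL})$ times, and accept those whose success frequency is at least $2^{-rL-1}$. By Chernoff bounds, with probability at least $0.9$, all requests with $p\ge2^{-rL}$ are accepted and none with $p<2^{-2rL}$ is. A simulation takes at most $rH$ steps in expectation. Stopping at ten times the expected total leaves success probability at least $0.8$. This is the only randomized step of the algorithm, and we assume below that it has succeeded.

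To handle weights later, we work with *points*, each labeled by a page. Labels may repeat.

**Lemma 5.** *Any set of $N$ points, $2\le N\le2n$, can be partitioned in time $2^{O(rL)}$ into $A,B,Z$ with*

$$|A|,|B|\le3N/4,\qquad|Z|\le2\alpha N,$$

*so that no heavy submatrix has its rows in one of $A,B$ and its columns in the other.*

*Proof.* Each point $x$ holds a distribution $\mu_x$ on the points, initially concentrated at $x$. The distance between two points is the total variation distance between their distributions. The procedure runs in rounds. We show at the end that the following always holds:

$$\text{every ball of radius }1/4\text{ contains at most }N/2\text{ points.}\tag{3}$$

*Proposing a cut.* Put $\beta=1/(4\lambda)$. Take a remaining point. Find the least $j\ge0$ for which its ball of radius $(j+1)\beta$ has at most $1+\alpha$ times as many remaining points as its ball of radius $j\beta$. Since $(1+\alpha)^\lambda\ge N$, we have $j<\lambda$. Remove the inner ball as a group, discard the shell between the two balls, and repeat.

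At most $\alpha N$ points are discarded. Different groups are more than $\beta$ apart, and each has at most $N/2$ points by (3). Add groups to $A$ until $|A|\ge N/4$ or none remain, and put the others in $B$. Both sides have at most $3N/4$ points.

*Testing the cut.* By exhaustive search, choose a maximal family of heavy submatrices across the cut, in either direction, that use disjoint sets of points. If the family uses at most $\alpha N$ points, discard those too and stop. Maximality gives the conclusion.

Otherwise, the corresponding bundles define a matching with more than $\alpha N/2$ pairs. For each pair $x,y$, replace both $\mu_x$ and $\mu_y$ by their average $\bar\mu$. Then start a new round with all $N$ points.

*Counting rounds.* By Pinsker's inequality, averaging a pair raises the sum of the entropies by

$$\mathrm{KL}(\mu_x\|\bar\mu)+\mathrm{KL}(\mu_y\|\bar\mu)\ge\beta^2.$$

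The sum never exceeds $N\ln N$. Hence at most $2\ln N/(\alpha\beta^2)\le T$ matchings are produced.

*Proof of (3).* It holds initially. Suppose that after $t$ matchings, $1\le t\le T$, some ball $\mathcal B$ of radius $1/4$ has more than $N/2$ points. A bundle has been used, so $N\ge2r$. We construct a $K_h$ minor.

An *itinerary* from $x$ goes through the matchings in reverse order. At each matching it moves to its current partner, if there is one, with probability $1/2$. Its endpoint has law $\mu_x$. From a uniform starting point, its position is uniform at every step, so it crosses any given pair of any given matching with probability $1/N$.

For $x,y\in\mathcal B$, the two itineraries can be coupled to end at the same point with probability at least $1/2$. A *route* from $x$ to $y$ is this pair of itineraries, conditioned on ending together. Suppose $x,y$ are independent and uniform in $\mathcal B$. Then the law of each itinerary in the route is at most four times the law of an itinerary from a uniform point. The route therefore uses any given matched pair with probability at most $8/N$.

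At most $TN/(2r)$ bundles have been used. Draw them independently. By (2), we can fix an outcome in which at most $(TN/(2r))^2\cdot340rL$ ordered pairs of wires meet.

Identify a route with the union of the wires it uses. If $x\ne y$, this is a connected set containing the pages of $x$ and $y$. Two independent routes with uniform endpoints in $\mathcal B$ meet with probability at most

$$\Big(\frac8N\Big)^2\Big(\frac{TN}{2r}\Big)^2\,340\,rL=\frac{5440\,T^2L}{r}.$$

Subdivide every edge of $K_h$ twice. The resulting graph has at most $3h^2/2$ edges. Assign independent uniform points of $\mathcal B$ to its vertices, and conditionally independent routes to its edges. Edges without a common endpoint receive independent routes. The probability that two such routes meet, or that two adjacent vertices receive the same point, is at most

$$\frac{9h^4}{8}\cdot\frac{5440\,T^2L}{r}+\frac{3h^2}{2}\cdot\frac2N<1.$$

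Fix an outcome where neither happens. For each original vertex of $K_h$, take the union of the routes on its incident edges. These $h$ sets are connected and pairwise disjoint. The middle route of each subdivided edge meets the two corresponding sets, and avoids all other sets and all other middle routes. This gives a $K_h$ minor, a contradiction. □

#### 4.3.2. The Structure Theorem

A *hierarchy* on a set $U$ splits it recursively in two until only singletons remain. The sets that occur are its *clusters*.

**Theorem 6.** *Let $P$ be a transient substochastic $n\times n$ matrix whose graph has no $K_h$ minor. Suppose $G=(I-P)^{-1}$ has row sums at most $H$, and let $M=\Delta G$ with $\Delta$ local. For $\varepsilon,\delta\in(0,1)$, there are $m=O(\varepsilon^{-1}\log n)$ sets $U_1,\dots,U_m\subseteq[n]$, each with a hierarchy, such that:*

1. *Every page is missing from at most $\varepsilon m$ of the sets.*
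2. *For every cluster $C$ of $U_t$, both $M[C,U_t\setminus C]$ and $M[U_t\setminus C,C]$ are within $\delta$, in spectral norm, of matrices of rank at most*
$$R=O\big(h^4\varepsilon^{-6}\log^{13}n\cdot\log(nH/\delta)\big).$$

*They can be found with probability at least $0.8$ using $\exp(O(R\log(nH/\delta)))$ arithmetic operations.*

*Proof.* Put $D=\lceil\log_{4/3}(2n)\rceil$, $\alpha=\varepsilon/(12D)$ and $\delta_0=\delta/(nD)$.

First suppose that the pages have positive weights $w_i$ summing to one. Create $\lceil nw_i\rceil$ points for page $i$, at most $2n$ in total. Apply Lemma 5 recursively. There are at most $D$ levels, so at most $2\alpha D\cdot2n=\varepsilon n/3$ points are discarded.

Let $U$ be the set of pages with a surviving point. The pages outside $U$ have total weight at most $\varepsilon/3$. Keeping one surviving point for each page gives a hierarchy on $U$.

For a cluster $C$, group the pages of $U\setminus C$ by the cut that separated them from $C$. This divides $M[C,U\setminus C]$ into at most $D$ blocks with no heavy submatrix. Let $s_1\ge s_2\ge\cdots$ be the singular values of one block. By the Cauchy–Binet formula, $s_1^2\cdots s_r^2$ is at most the sum of its squared $r\times r$ subdeterminants. Hence

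$$s_r^{2r}\le n^{2r}\delta_0^{2r}.$$

Each block is thus within $n\delta_0$ of a matrix of rank less than $r$. Adding over the blocks proves property 2 with $R=Dr$. The other direction is identical.

For property 1, start with unit weights and repeat the construction $m=\lceil2\varepsilon^{-1}\log_2n\rceil$ times. Use the normalized weights in each repetition, and afterwards double the weight of every missing page. The total weight grows by a factor of at most $1+\varepsilon/3$ each time. A page that is missing $u$ times therefore satisfies $2^u\le n(1+\varepsilon/3)^m$, so

$$u\le\log_2n+\varepsilon m/2\le\varepsilon m.\qquad\square$$

The discarded pages remain in the chain, and walks still pass through them. Only their rows and columns of $M$ are ignored.

## 5. The Algorithm

We apply Theorem 6 to the old site, with $P_{ij}=\bar q_{ij}$ and $\Delta_{ij}=\bar q_{ij}-q_{ij}$ for $i,j\in[n]$. Constraint 2 makes $\Delta$ local. By constraint 1, $G$ is the block of $G_\emptyset$ on the old pages, so its row sums are at most $H$.

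### 5.1. Evaluating the objective

We treat both objectives through $F(S)=\pi G_Sz$. For session length, $z=\mathbf 1$ and $F=f+1$. For the probability of reaching $\sigma$, we set the row of $\sigma$ to zero and let $z$ be its indicator, so that $F=c$.

Define row vectors $x^0=\pi$ and $x^i=q_i-\bar q_i$ for $i\in[n]$. Let $y^0=z$, and let $y^j$ be the indicator column of old page $j$. Put

$$\Gamma_S(i,j)=x^iG_Sy^j,\qquad i,j\in\{0\}\cup[n].$$

Then $\Gamma_S(0,0)=F(S)$. For feasible $S$, all entries lie in $[-H,H]$. Write $\Lambda=(n+1)H+1$.

For disjoint $X,Y$ with feasible union, $\rho_{X\cup Y}-\rho_X=\sum_{j\in Y}y^jx^j$. The two resolvent identities give

$$\Gamma_{X\cup Y}-\Gamma_X=\Gamma_X[\cdot,Y]\,\Gamma_{X\cup Y}[Y,\cdot]=\Gamma_{X\cup Y}[\cdot,Y]\,\Gamma_X[Y,\cdot].$$

Let $V=I+\Gamma_{X\cup Y}[Y,Y]$, so that $\|V\|\le\Lambda$. The second identity gives $\Gamma_{X\cup Y}[Y,\cdot]=V\,\Gamma_X[Y,\cdot]$. Consequently,

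$$\Gamma_{X\cup Y}=\Gamma_X+\Gamma_X[\cdot,Y]\,V\,\Gamma_X[Y,\cdot],\qquad V=(I-\Gamma_X[Y,Y])^{-1}.\tag{4}$$

Fix a set $U$ from Theorem 6 and a cluster $C$, and let $O=\{0\}\cup(U\setminus C)$. The *signature* of a feasible $X\subseteq C$ is

$$\Sigma_C(X)=\Gamma_X[O,O].$$

We compare signatures in Frobenius norm. The next two lemmas show that sets with close signatures are interchangeable, and that few signatures can be far apart.

**Lemma 7.** *Suppose $X,X'\subseteq C$ have signatures within $\eta$. If $Y\subseteq U\setminus C$ and both unions below are feasible, then*

$$|F(X\cup Y)-F(X'\cup Y)|\le4\Lambda^4\eta.$$

*Proof.* By (4),

$$F(X\cup Y)=\Gamma_X(0,0)+\Gamma_X[0,Y]\,V\,\Gamma_X[Y,0],$$

and likewise for $X'$ with a matrix $V'$. Each block of $\Gamma_X$ here is part of the signature. Also

$$V-V'=V\big(\Gamma_X[Y,Y]-\Gamma_{X'}[Y,Y]\big)V',$$

which has norm at most $\Lambda^2\eta$. Changing one factor at a time bounds the difference by $(1+2\Lambda^2+\Lambda^4)\eta$. □

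**Lemma 8.** *Let $\eta\in(0,1)$, and apply Theorem 6 with $\delta=\eta/(12\Lambda^3)$. Any family of feasible subsets of $C$ whose signatures are pairwise more than $\eta$ apart has at most $(1+8\Lambda/\eta)^{(R+2)^2}$ members.*

*Proof.* For old pages $i,j$,

$$\Gamma_\emptyset(i,j)=q_{i\sigma}G_\emptyset(\sigma,j)-M(i,j).$$

The first term has rank at most one, and the index $0$ adds one row or column. Hence $\Gamma_\emptyset[O,C]$ and $\Gamma_\emptyset[C,O]$ are within $\delta$ of matrices $A_1$ and $A_2$ of rank at most $R+2$.

By (4),

$$\Sigma_C(X)-\Sigma_C(\emptyset)=\Gamma_\emptyset[O,C]\,V_X\,\Gamma_\emptyset[C,O],$$

where $V_X$ is padded with zeros outside $X\times X$ and $\|V_X\|\le\Lambda$. This differs from $A_1V_XA_2$ by at most $3\delta\Lambda^2$ in spectral norm, and so by at most $3\delta\Lambda^3=\eta/4$ in Frobenius norm.

All matrices $A_1V_XA_2$ lie in one linear space of dimension at most $(R+2)^2$. Project the matrices $\Sigma_C(X)-\Sigma_C(\emptyset)$ onto it. The projections are more than $\eta/2$ apart and lie in a ball of radius $2\Lambda$. Comparing volumes gives the bound. □

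### 5.2. Merging updates

For each cluster, the algorithm keeps a list of representative sets. It computes their signatures exactly from the original chain, and uses low rank only to bound the lengths of the lists. For the objective $c$, set $\theta=0$.

**Algorithm 1** Hierarchical solver

```
function HierarchicalLinking(Q, Q̄, π, k, ε)
    η ← ε / (8nΛ⁴H),   δ ← η / (12Λ³),   ε₁ ← ε(1−θ)/2
    Compute U₁, ..., Uₘ by Theorem 6 with parameters ε₁, δ
    for t ← 1, ..., m do
        for each cluster C of Uₜ, from the leaves upward, do
            if C is a singleton then
                List(C) ← the feasible subsets of C
            else
                Let C₁, C₂ be the children of C;  List(C) ← empty list
                for feasible X = X₁ ∪ X₂ with X₁ ∈ List(C₁), X₂ ∈ List(C₂) do
                    Add X to List(C), unless some member has the same
                    size and a signature within η of that of X
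                end for
            end if
        end for
    end for
    return the best set in any List(Uₜ)
end function
```

If $U_t$ is empty, its list consists of the empty set.

**Lemma 9.** *For every feasible $S\subseteq U_t$, the list of $U_t$ contains a set $S'$ with $F(S')\ge F(S)-\varepsilon/(2H)$.*

*Proof.* Modify $S$ while following the algorithm's order of clusters. When an internal cluster $C$ is processed, the parts of $S$ in its two children belong to their lists, so $S\cap C$ is considered. If it is not kept, replace it by the member that caused its rejection. This preserves $|S|$ and costs at most $4\Lambda^4\eta$ by Lemma 7. There are fewer than $n$ internal clusters, so the total loss is at most $4n\Lambda^4\eta=\varepsilon/(2H)$. □

### 5.3. The cost of discarding pages

It remains to compare the optimum with its restrictions to the sets $U_t$. Although $f$ is not monotone, removing links cannot lower the probability of a path that does not click them.

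**Lemma 10.** *Let $S^*$ be an optimal set with return probability at most $\theta$. Then*

$$\frac1m\sum_{t=1}^m f(S^*\cap U_t)\ge\Big(1-\frac{\varepsilon_1}{1-\theta}\Big)f(S^*).$$

*For the objective $c$, the same holds with the factor $1-\varepsilon_1$.*

*Proof.* For a finite path $\omega$, let $d_\omega(S)$ be the probability that a session begins with $\omega$. Then $f(S)=\sum_\omega d_\omega(S)$, summed over paths with at least one step.

If every click of $\omega$ comes from a page of $U_t$, constraint 2 gives $d_\omega(S^*\cap U_t)\ge d_\omega(S^*)$. For a path with $j$ clicks, this condition fails for at most a fraction $j\varepsilon_1$ of the indices $t$. The average loss is therefore at most $\varepsilon_1\sum_{j\ge1}f_j$, where $f_j$ is the sum of $d_\omega(S^*)$ over paths with at least $j$ clicks.

Splitting a path at its $j$-th click gives

$$f_j=\Pr[\text{the session has at least }j\text{ clicks}]\cdot(G_{S^*}\mathbf 1)_\sigma.$$

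Every click puts the user at $\sigma$, so $f_j\le\theta^{j-1}f_1\le\theta^{j-1}f(S^*)$. Summing over $j$ proves the first claim.

For $c$, sum instead over paths that end at their first visit to $\sigma$. Each has at most one click. □

*Proof of Theorem 1.* Suppose the construction in Theorem 6 succeeds, which happens with probability at least $0.8$. By Lemma 10, some $U_t$ contains a feasible set of value at least $(1-\varepsilon/2)\mathrm{OPT}$. Lemma 9 loses at most a further $\varepsilon/(2H)\le(\varepsilon/2)\mathrm{OPT}$.

By Lemma 8, each list has at most $(n+1)(1+8\Lambda/\eta)^{(R+2)^2}$ members. Signatures and subdeterminants are computed by rational linear algebra. The total time is therefore $\exp\big(O(R^2\log(nH/\varepsilon))\big)$ times a polynomial in the input length, where

$$R=O\Big(\frac{h^4\log^{13}n\cdot\log(nH/\varepsilon)}{\varepsilon^6(1-\theta)^6}\Big).$$

If a failed random step prevents the algorithm from finishing within this bound, it returns the empty set. □

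## 6. Conclusions

On sites that exclude a fixed minor, with polynomial scale $H$ and return probability bounded away from one, bounce rate optimization has a randomized quasi-polynomial-time approximation scheme. Under the first two conditions, so do optimal tagging and cardinality-constrained Markov chain assortment optimization. The reason is that memoryless traffic cannot keep many crossing lanes separate, which on a minor-free graph forces low-rank interaction among most pages.

The exponents in our bounds are large, and we make no claim of practical efficiency. It remains open whether the running time can be made polynomial. It is also open whether allowing $(1+\varepsilon)k$ links removes the need for the return condition, which Theorem 2 shows is necessary when the budget is exact.

## References

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

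Asadi, A., Chatterjee, K., Goharshady, A. K., Mohammadi, K., and Pavlogiannis, A. Faster algorithms for quantitative analysis of Markov chains and Markov decision processes with small treewidth. arXiv:2004.08828, 2020.

Baker, B. S. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

Bebendorf, M. and Hackbusch, W. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, 95:1–28, 2003.

Berman, O., Krass, D., and Xu, C. W. Locating discretionary service facilities based on probabilistic customer flows. *Transportation Science*, 29(3):276–290, 1995.

Biswal, P., Lee, J. R., and Rao, S. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57(3), 2010.

Désir, A., Goyal, V., Segev, D., and Ye, C. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 66(2):698–721, 2020.

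Fomin, S. Loop-erased walks and total positivity. *Transactions of the American Mathematical Society*, 353(9):3563–3583, 2001.

Garey, M. R. and Johnson, D. S. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32(4):826–834, 1977.

Khandekar, R., Khot, S., Orecchia, L., and Vishnoi, N. K. On a cut-matching game for the sparsest cut problem. Technical Report UCB/EECS-2007-177, UC Berkeley, 2007.

Khandekar, R., Rao, S., and Vazirani, U. Graph partitioning using single commodity flows. *Journal of the ACM*, 56(4), 2009.

Lee, J. R. Separators in region intersection graphs. In *ITCS*, 2017.

Leighton, T. and Rao, S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

Matoušek, J. Near-optimal separators in string graphs. *Combinatorics, Probability and Computing*, 23(1):135–139, 2014.

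Rosenfeld, N. and Globerson, A. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, pp. 1307–1315, 2016.

Shao, S. and Xue, J. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University.

Udwani, R. Submodular order functions and assortment optimization. arXiv:2107.02743, 2021.

Wilson, D. B. Generating random spanning trees more quickly than the cover time. In *STOC*, pp. 296–303, 1996.
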